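# Sparser Stars: Nearly-Linear Two-Hop Nearest Neighbor Graphs at the Optimal Approximation Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points under Jaccard or angular similarity, the Stars algorithm of Carey et al. builds a graph in which every point has $(1-\delta)k$ of its $c$-approximate $k$-nearest neighbors within two hops. The graph has $\tilde O(\delta^{-1}n^{1+O(1/c)})$ edges. We show that $\tilde O(\delta^{-1}n)$ edges suffice, for all $k$ at once, whenever $c>2$ for Jaccard similarity and $c>\sqrt2$ for angular similarity. The exponent of $n$ in the running time is arbitrarily close to that of locality sensitive hashing at the same approximation factor, namely $1+1/c$ and $1+1/c^2$ respectively. Both thresholds are optimal: below them, $n^{1+\Omega(1)}$ edges are necessary for any constant recall. We also obtain full recall ($\delta=0$), with $\tilde O(n)$ edges in subquadratic time for $c>3$, and with $n^{1+o(1)}$ edges in time $n^{2+o(1)}$ for every $c$ above the threshold.

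## 1 Introduction

The $k$-nearest neighbor graph of $n$ points has about $nk$ edges, which is too many when $n$ and $k$ are both large. Carey, Halcrow, Jayaram, Mirrokni, Schudy and Zhong [9] proposed placing neighbors within two hops instead of one. Their main result ([9, Theorem 3.4 and Proposition 3.3]) gives a graph in which each point $p$ reaches $(1-\delta)k$ of its $c$-approximate $k$-nearest neighbors. The paths have length at most two and pass only through such neighbors of $p$. For Jaccard and angular similarity, the graph has $\tilde O(\delta^{-1}n^{1+O(1/c)})$ edges.

The factor $n^{O(1/c)}$ arises because every hash table contributes edges at every point. It cannot be removed by building a better two-hop spanner, since two-hop spanners of constant stretch require $n^{1+\Omega(1)}$ edges [13, 16]. However, the guarantee above asks only for *enough* approximate neighbors. We determine the approximation factor at which this freedom makes nearly-linear size possible, and we build the graphs efficiently.

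Set $c_*=2$ and $\rho(c)=1/c$ for Jaccard similarity, and set $c_*=\sqrt2$ and $\rho(c)=1/c^2$ for angular similarity. The table compares our main results (Theorems 3.5 and 3.6) with earlier bounds. It omits logarithmic factors and the resolution parameter $M$ of [9], and $\epsilon>0$ is any constant.

| | Factor | Recall | Edges | Time |
|---|---|---|---|---|
| Stars [9] | $c$ | $1-\delta$ | $\delta^{-1}n^{1+O(1/c)}$ | $\delta^{-1}n^{1+O(1/c)}$ |
| Hashing-based spanners [11, 13] | $c$ | $1$ | $n^{1+O(\rho(c))}$ | $n^{1+O(\rho(c))}$ |
| Density nets [10], one $k$ | $3$ | $1$ | $n$ | $n^2$ |
| **Theorem 3.5(a)** | $c>c_*$ | $1-\delta$ | $\delta^{-1}n$ | $\delta^{-2}n^{1+\rho(c)+\epsilon}$ |
| **Theorem 3.5(b)** | $c>3$ | $1$ | $n$ | $n^{1+\rho(c-2)+\epsilon}$ |
| **Theorem 3.5(c)** | $c>c_*$ | $1$ | $n^{1+o(1)}$ | $n^{2+o(1)}$ |
| **Theorem 3.6** | $c<c_*$ | $\Omega(1)$ | $\ge n^{1+\Omega(1)}$ | |

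For a single $k$, we also show that factor exactly $2$, full recall and $n^{1+o(1)}$ edges are achievable in every metric space (Theorem 3.4). The theorem of [9] is stated for an arbitrary hash family with parameter $\rho$, and its proof gives $\tilde O(\delta^{-1}n^{1+2\rho})$ edges. In that generality the optimal exponent is $1+\rho$ for $\rho<1/2$ (Proposition 3.7), so nearly-linear size requires further assumptions.

Section 3 presents the algorithms and their guarantees, and the proofs are in the Appendix. The results are theoretical, and we report no experiments.

### 1.1 Related Work

**Two-Hop Spanners.** Har-Peled, Indyk and Sidiropoulos [13] constructed high-dimensional spanners from locality sensitive hashing (LSH) and proved a lower bound for two hops. Krauthgamer and Petruschka [16] simplified and extended that bound: every two-hop $t$-spanner of the $n$-point Hamming cube has $n^{1+\Omega(1/t)}$ edges, even with Steiner vertices. Other recent constructions use orderings [12], achieve stretch near one [6, 14], or use black-box nearest neighbor search [4]. They preserve all distances, and in high dimension their size bounds at constant stretch are $n^{1+\Omega(1)}$.

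**Density Nets and Minimum-Size Clustering.** The density nets of Chan, Dinitz and Gupta [10] give factor $3$ with $2n$ edges for one value of $k$. One greedily picks disjoint $k$-nearest neighbor sets in order of radius, puts a star on each, and joins every other point to the center that blocked it. We know of no earlier nearly-linear bound with a factor below $3$ in high dimension. Epasto, Mahdian, Mirrokni and Zhong [11] combine a similar packing with LSH for minimum-size clustering, losing constant factors in the approximation. Theorem 3.5(b) follows this line of ideas. Parts (a) and (c) use a different construction, in which a point collects its neighbors from many stars.

**Hashing and Sampling.** We use MinHash [8] and the hash families of [2, 3]. Data-dependent hashing [5] has better exponents for finding a single neighbor, and we do not claim that our running times are optimal. The counting in Lemma 3.1(iii) follows the sampling lemma of Karger, Klein and Tarjan [15]. The Euclidean case of Proposition 2.3 is Rankin's packing argument [17].

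## 2 Preliminaries

Let $P$ be a set of $n$ points with a metric $d$, where $n$ exceeds an absolute constant. Distinct points may be at distance zero. For the Jaccard similarity $\mu(x,y)=|x\cap y|/|x\cup y|$ and the angular similarity $\mu(x,y)=1-\angle(x,y)/\pi$, we use the metric $d=1-\mu$. A distance evaluation, a MinHash evaluation and an inner product each take one unit of time. The notation $\tilde O$ hides factors polylogarithmic in $n$, $M$ and $1/\delta$.

**Nearest Neighbor Graphs.** Write $B(p,r)=\{x\in P: d(p,x)\le r\}$. Let $s_k(p)$ be the distance from $p$ to its $k$-th nearest neighbor, counting $p$ itself as in [9]. In a graph on $P$, we say that $p$ *reaches $x$ inside $A$* if some path from $p$ to $x$ has at most two edges and has all its vertices in $A$. Joining a point to itself adds no edge.

**Definition 2.1.** A graph on $P$ is a *$(k,c,\delta)$-graph* if every $p$ reaches at least $(1-\delta)k$ points inside $B(p,c\,s_k(p))$. It is a *universal $(c,\delta,M)$-graph* if, for every $k\in[n]$, every $p$ reaches at least $(1-\delta)k$ points inside
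$$\mathcal A_{p,k}=B\big(p,\max\{c\,s_k(p),1/M\}\big).$$

The set $\mathcal A_{p,k}$ is the set of approximate neighbors in [9, Proposition 3.3], with $c$ in place of their $1/\epsilon$. A universal graph therefore has the guarantee of Stars for all $k$ simultaneously.

**Neighborhood Systems.** Our main construction uses the geometry through a single parameter.

**Definition 2.2.** A *neighborhood system* consists of a linear order on $P$ and sets $p\in N(p)\subseteq A(p)\subseteq P$ for each $p\in P$. Its *width* is the largest length of a sequence $p_1<\dots<p_a$ such that the sets $N(p_i)$ have a common point and $p_i\notin A(p_j)$ for all $i<j$.

**Proposition 2.3.** *Given radii $r(p)\ge0$, order $P$ by nondecreasing radius, and let $N(p)=B(p,r(p))$ and $A(p)=B(p,c\,r(p))$. If $c\ge2$, the width is $1$. If $d$ is Euclidean or angular and $c>\sqrt2$, the width is at most $c^2/(c^2-2)$.*

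**Locality Sensitive Hash Families.** For $r\le R$ and an integer $T$, a distribution $\mathcal H$ over hash functions is an *$(r,R,T)$-family* if

- points at distance at most $r$ collide with probability at least $\ln(20n)/T$, and
- points at distance more than $R$ collide with probability at most $1/n$.

We write $\mathrm{Time}(\mathcal H)$ for the expected evaluation time. Known constructions give the following.

**Proposition 2.4.** *Fix constants $\gamma>1$ and $\epsilon>0$. For the Jaccard or angular metric and any $0<r<1/\gamma$, there is an $(r,\gamma r,T)$-family with $T=O(n^{\rho(\gamma)+\epsilon})$ and $\mathrm{Time}(\mathcal H)=\tilde O(1/r)$.*

## 3 Graph Building via Shortcut Stars

Throughout, let $L=\lceil 8\log_2 n\rceil$. A *sample at rate $q$* contains each point independently with probability $q$.

### 3.1 Shortcutting Sampled Stars

Fix a neighborhood system of width at most $\alpha$. A *demand* is a pair $(p,z)$ with $z\in N(p)$. In the procedure below, each point $z$ joins a few *hubs*, which are sampled from the points that demand $z$. A second sample of points, the *leaders*, receive larger stars. Each point $p$ then looks at the leaders it demands and takes shortcuts to their hubs.

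There are two outcomes. If $p$ keeps seeing the same hubs, then a few hubs serve most of its demands. If $p$ keeps seeing new hubs, then the union of the leaders' stars contains many sampled points of $A(p)$. The union must then be large, so $p$ reaches many points through the leaders.

> **Shortcut**
>
> **Input:** A set $U\subseteq P$, demands $D\subseteq U\times P$, and rates $q,q'\in(0,1]$. For each $p\in U$, an integer target $t(p)\ge1$ and a set $Q(p)\subseteq P$.
>
> Let $b(p)=\lceil 6q\,t(p)/L\rceil$ and $b(U)=\sum_{p\in U}b(p)$.
>
> 1. Draw independent samples $X,Y\subseteq P$ at rates $q$ and $q'$.
> 2. For each $z\in P$, set $F(z)=V(z)=\emptyset$. Scan the points $p$ with $(p,z)\in D$ in increasing order. If $|F(z)\cap A(p)|<L$, add $p$ to $V(z)$, and if also $p\in X$, add it to $F(z)$.
> 3. Join every $z\in P$ to all of $F(z)$. Join every $z\in Y$ to all of $V(z)$.
> 4. For each $p\in U$, set $H(p)=\{p\}$. Scan the points $z$ with $(p,z)\in D$ in increasing order.
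>    - Call $z$ *eligible* if $F(z)\cap H(p)=\emptyset$ and $|(F(z)\cap A(p))\setminus Q(p)|\ge L$.
>    - If $z$ is eligible and $z\in Y$, then $p$ *selects* $z$. Join $p$ to $z$ and to $L$ points of $(F(z)\cap A(p))\setminus Q(p)$, and add these $L$ points to $H(p)$.
>    - After $b(p)$ selections, stop and call $p$ *saturated*.

A demand $(p,z)\in D$ is *missed* if, at the end, $p$ is not saturated and $F(z)$ is disjoint from $H(p)\cup Q(p)$. If $F(z)$ meets $H(p)$, then $p$ reaches $z$ inside $A(p)$. The sets $Q(p)$ are needed only in Section 3.3, where they hold points reached earlier.

**Lemma 3.1.** *Shortcut has the following properties.*

*(i) Always $|F(z)|\le\alpha L$. The expected number of edges is at most $\alpha Ln(1+q'/q)+(L+1)b(U)$.*

*(ii) With probability at least $1-n^{-6}$, every saturated $p$ reaches, inside $A(p)$, at least $t(p)$ points that are not in $Q(p)$.*

*(iii) The expected number of missed demands is at most $\alpha Ln(1/q-1)+b(U)(1/q'-1)$.*

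### 3.2 Sparse Graphs via Locality Sensitive Hashing

We now work at one scale, with $N(p)=B(p,r)$ and $A(p)=B(p,R)$. Shortcut inspects only the demands with an endpoint in one of its samples. Hash tables can list these quickly for points whose buckets are small. A point whose buckets are large can instead take its neighbors directly from a bucket. This split lets us use LSH with no further loss in the approximation factor.

> **Algorithm 1: One Scale**
>
> **Input:** An $(r,R,T)$-family $\mathcal H$, a width bound $\alpha$, and $\delta\in(0,1)$.
>
> **Repeat** the following trial $L$ times for each $k\in\{1,2,4,\dots\}$ with $k\le n$, and output all edges.
>
> 1. Hash $P$ into $T$ independent tables. Cut each bucket into *blocks* of exactly $2k$ points and a remainder of fewer than $2k$ points. Call $p$ *crowded* if its $T$ buckets contain at least $8T$ blocks in total.
> 2. Sample each block with probability $1/T$, and build a star on each sampled block. For each crowded $p$, take the first $8T$ blocks in its buckets, and join $p$ to the centers of the sampled ones.
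> 3. Let $U$ be the set of uncrowded points, and let $\sigma=\min\{1,L/(\delta k)\}$. Run $L$ rounds as follows, stopping early if $U$ is empty.
>    - Let $D$ consist of the pairs $(p,z)$ with $p\in U$ and $z\in N(p)$ that collide in some table. This set is not listed explicitly.
>    - With $m=|U|$, set $q=\min\{1,4\sigma\alpha Ln/m\}$, $b=\lceil12qk/L\rceil$ and $q'=\min\{1,4\sigma b\}$.
>    - Run Shortcut with $t(p)=2k$ and $Q(p)=\emptyset$.
>    - Draw a fresh sample $Z$ at rate $\sigma$. Keep in $U$ only the points $p$ with a missed demand $(p,z)$ such that $z\in Z$.
>
> Abandon a trial if its size or time exceeds $20$ times the bound on its expectation in Appendix B.2.

**Theorem 3.2.** *Suppose that the system $N(p)=B(p,r)$, $A(p)=B(p,R)$ has width at most $\alpha$. With probability $1-O(n^{-3})$, every $p$ reaches at least $(1-\delta)|B(p,r)|$ points inside $B(p,R)$ in the output of Algorithm 1. The output has $O(\alpha\delta^{-1}n\log^5n)$ edges, and the running time is $\tilde O\big(nT(\alpha^2\delta^{-2}+\mathrm{Time}(\mathcal H))\big)$.*

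If we allow an additional $2r$ in the radius, one leader per point can replace Step 3, and $\delta$ disappears.

**Theorem 3.3.** *Given an $(r,R,T)$-family for any metric, one can build a graph with $O(n\log^2n)$ edges in time $\tilde O(nT\cdot\mathrm{Time}(\mathcal H))$ such that, with probability $1-O(n^{-3})$, every $p$ reaches at least $|B(p,r)|$ points inside $B(p,R+2r)$.*

### 3.3 Full Recall via Hub Inheritance

To obtain full recall without increasing the radius, we run Shortcut again on the missed demands. The difficulty is double counting, since a leader's star may consist of points that $p$ has already reached. We resolve this by letting each point inherit the earlier hubs of its new hubs. If $p$ has already reached a new hub of $z$, then $p$ now reaches $z$ as well. Otherwise the hubs of $z$ are new to $p$, which is the case covered by Lemma 3.1(ii).

**Theorem 3.4.** *Given a neighborhood system of constant width, one can build in time $n^{2+o(1)}$, with probability $1-O(n^{-3})$, a graph with $n\cdot2^{O(\sqrt{\log n\log\log n})}$ edges in which every $p$ reaches at least $|N(p)|$ points inside $A(p)$.*

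*In particular, for every $k$, every $n$-point metric has a $(k,2,0)$-graph of this size. Every Euclidean or angular point set has a $(k,c,0)$-graph of this size for each fixed $c>\sqrt2$.*

### 3.4 Angular and Jaccard Similarity

Combining the scales gives our main result.

**Theorem 3.5.** *Let $d$ be the Jaccard or angular metric. Fix constants $c>c_*$ and $\epsilon>0$, and let $M\ge2$ and $\delta\in(0,1)$. Each of the following can be built with probability $1-O(1/n)$:*

*(a) a universal $(c,\delta,M)$-graph with $O(\delta^{-1}n\log^5n\log M)$ edges, in time $\tilde O(\delta^{-2}Mn^{1+\rho(c)+\epsilon})$;*

*(b) if $c>3$, a universal $(c,0,M)$-graph with $O(n\log^2n\log M)$ edges, in time $\tilde O(Mn^{1+\rho(c-2)+\epsilon})$;*

*(c) a universal $(c,0,M)$-graph with $n^{1+o(1)}\log M$ edges, in time $n^{2+o(1)}\log M$.*

The threshold $c_*$ cannot be lowered, even for one value of $k$ and with unlimited time.

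**Theorem 3.6.** *For the Jaccard or angular metric and every $1\le c<c_*$, there are constants $\tau,M_0>0$ with the following property. For infinitely many $n$, there are an $n$-point set and a value $k$ for which every $(k,c,\delta)$-graph has at least*
$$(1-\delta)\,n^{1+\tau}/4-n/2$$
*edges. The same bound holds for universal $(c,\delta,M)$-graphs with $M\ge M_0$.*

### 3.5 Arbitrary Hash Families

Let $N_k(p)$ be the set of $k$ nearest neighbors of $p$. Following [9, Definition 3.2], a *$(k,\rho,M)$-ANN family* for $\mathcal H$, with $\rho\in[0,1]$, assigns to each $p$ a prefix $\mathcal A_p\supseteq N_k(p)$ of its nearest neighbor order and a length $\ell(p)\le M$. Under $\ell(p)$ concatenated hashes, $p$ must collide with each point of $N_k(p)$ with probability at least $n^{-\rho}$, and with each point outside $\mathcal A_p$ with probability at most $n^{-4}$.

**Proposition 3.7.** *For any $(k,\rho,M)$-ANN family, one can build a graph with $O(n^{1+\rho}\log^2n)$ edges in time $\tilde O(n^{1+\rho}M\cdot\mathrm{Time}(\mathcal H))$ such that, with probability $1-\tilde O(1/n)$, every $p$ reaches all of $N_k(p)$ inside $\mathcal A_p$. For fixed $\rho\in(0,1/2)$ and $\delta<1$, there are instances in which reaching $(1-\delta)k$ points inside each $\mathcal A_p$ requires $\Omega(n^{1+\rho})$ edges.*

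The upper bound here is a routine combination of SortingLSH [7, 9] with two-hop shortcuts for a path [1], as used for orderings in [12]. We include it to complete the comparison with [9].

# Appendix

## A Proofs Omitted from Section 2

### A.1 Proof of Proposition 2.3

Let $p_1<\dots<p_a$ be as in Definition 2.2, with common point $z$, and suppose $a\ge2$. For $i<j$, both $p_i$ and $p_j$ are within $r(p_j)$ of $z$, while $d(p_i,p_j)>c\,r(p_j)$. If $c\ge2$, this contradicts the triangle inequality.

In the Euclidean and angular cases, there are vectors $u_i$ with $\|u_i\|=d(p_i,z)$ and $\|u_i-u_j\|\ge d(p_i,p_j)$. In Euclidean space, take $u_i=p_i-z$. On the unit sphere, take a shortest preimage of $p_i$ under the exponential map at $z$, which is $1$-Lipschitz, and divide by $\pi$.

The $u_i$ are nonzero because $c>1$. For $i<j$ we have
$$2\langle u_i,u_j\rangle<(2-c^2)\,r(p_j)^2\le(2-c^2)\|u_i\|\|u_j\|.$$
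Hence
$$0\le\Big\|\sum_i u_i/\|u_i\|\Big\|^2\le a-a(a-1)(c^2-2)/2,$$
which gives $a\le c^2/(c^2-2)$. $\square$

### A.2 Proof of Proposition 2.4

**Jaccard metric.** MinHash has collision probability $1-d(x,y)$ [8]. Concatenate $\ell$ copies, where $\ell$ is the least integer with $(1-\gamma r)^\ell\le1/n$. Then $\ell=O(r^{-1}\log n)$. Since $(1-r)^\gamma\ge1-\gamma r$, points within distance $r$ collide with probability at least
$$(1-r)(1-\gamma r)^{(\ell-1)/\gamma}\ge(1-1/\gamma)\,n^{-1/\gamma}.$$

**Angular metric.** Fix $\gamma_1\in(1,\gamma)$ with $\gamma_1^{-2}<\gamma^{-2}+\epsilon/2$. We use two known families. Each has constant bounds $p_1>p_2$ on the collision probabilities of near and far pairs, with $\ln p_1/\ln p_2\le\gamma^{-2}+\epsilon/2$. Each has expected evaluation time $\tilde O(1)$.

1. Andoni and Indyk [2] give such a family for Euclidean distances at most $a$ versus at least $\gamma_1a$. Its constants do not depend on $a$ or on the dimension.
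2. Spherical LSH [3, 5] gives such a family for any two fixed angles $\theta<\gamma_1\theta<\pi$. It maps a unit vector $x$ to the first $i$ with $\langle g_i,x\rangle\ge t$, for independent standard Gaussian vectors $g_i$. The collision probability decreases with the angle. At a fixed angle $\theta$ it is $\exp(-(1+o(1))\frac{t^2}2\tan^2\frac\theta2)$ as $t\to\infty$. Since $\tan(\gamma_1\theta/2)\ge\gamma_1\tan(\theta/2)$, a large constant $t$ suffices.

Unit vectors at angular distance $r$ are at Euclidean distance $2\sin(\pi r/2)$. So the first family applies whenever $r$ is at most a constant $r_0=r_0(\gamma,\gamma_1)$.

For $r>r_0$, round $r$ up to the nearest value $a=r_0(\gamma/\gamma_1)^i$. Then $r\le a<\gamma_1a\le\gamma r<1$. There are finitely many such $a$, so the second family applies with uniform constants.

In both cases, concatenating $\lceil\ln n/\ln(1/p_2)\rceil$ copies gives the required family. $\square$

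## B Proofs Omitted from Section 3

### B.1 Proof of Lemma 3.1

**Part (i).** Each $p\in F(z)$ has fewer than $L$ earlier members of $F(z)$ in $A(p)$. Color $F(z)$ greedily with $L$ colors, giving $p$ a color different from those of these earlier members. Each color class is a sequence as in Definition 2.2, with common point $z$. Thus $|F(z)|\le\alpha L$.

Reveal $X$ in increasing order. Whether $p\in V(z)$ is determined before the coin of $p$ is revealed, and $F(z)=V(z)\cap X$. Therefore
$$\mathbb E|V(z)|=\mathbb E|F(z)|/q\le\alpha L/q,\qquad \mathbb E|V(z)\setminus X|\le\alpha L(1/q-1).\tag{1}$$
Since $Y$ is independent of $X$, Step 3 adds at most $\alpha Ln(1+q'/q)$ edges in expectation. Step 4 adds at most $(L+1)b(U)$ edges.

**Part (ii).** Fix $p\in U$ and write $t=t(p)$ and $b=b(p)$. For a fixed set $S\subseteq P$ of size $b$, let
$$W_S=\Big(A(p)\cap\bigcup_{z\in S}V(z)\Big)\setminus Q(p).$$
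All scans use the same order, so whether $w\in W_S$ is determined before the coin of $w$ is revealed. The coins of the first $t$ members of $W_S$, padded with fresh coins if there are fewer members, are therefore independent with bias $q$. Since $Lb\ge6qt$,
$$\Pr\big[\,|W_S|<t\text{ and }|W_S\cap X|\ge Lb\,\big]\le\Pr[\mathrm{Bin}(t,q)\ge Lb]\le\Big(\frac{eqt}{Lb}\Big)^{Lb}\le2^{-Lb}\le n^{-8b}.$$
There are at most $n^b$ sets $S$ for each $p$. So with probability at least $1-n^{-6}$, this event occurs for no pair $(p,S)$.

Assume this, and let $S$ be the set selected by a saturated point $p$. Each selection added $L$ new points of $W_S\cap X$ to $H(p)$. Hence $|W_S\cap X|\ge Lb$, and so $|W_S|\ge t$. Each $z\in S$ lies in $Y\cap A(p)$ and is joined to $p$ and to all of $V(z)$. Thus $p$ reaches all of $W_S$ inside $A(p)$.

**Part (iii).** Let $(p,z)$ be missed. We consider two cases.

*Case 1: $p\in V(z)$.* Then $p\notin X$, since otherwise $p\in F(z)\cap H(p)$. By (1), the expected number of such demands is at most $\alpha Ln(1/q-1)$.

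*Case 2: $p\notin V(z)$.* Then $|F(z)\cap A(p)|\ge L$. The set $F(z)$ avoids $Q(p)$ and the final $H(p)$, and $p$ completed its scan. So $z$ was eligible at its turn. It was not selected, since $F(z)$ avoids $H(p)$, and therefore $z\notin Y$.

Condition on $X$ and reveal $Y$ in increasing order. Whether $p$ scans $z$ and finds it eligible is determined before the coin of $z$ is revealed. The expected number of scanned eligible points outside $Y$ is thus $1/q'-1$ times the expected number of selections. This is at most $(1/q'-1)b(p)$. Summing over $p$ completes the proof. $\square$

### B.2 Proof of Theorem 3.2

We first analyze one trial without the rule for abandoning it.

**Bounding the Number of Edges.** There are at most $nT/(2k)$ blocks, so Step 2 adds at most $n+8n$ edges in expectation.

Consider a round of Step 3. From $\sigma k\le L/\delta$ and the definitions of $q$, $b$ and $q'$, we get
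$$qmk\le\frac{4\alpha L^2n}{\delta},\qquad mb\le m+\frac{12qmk}{L}\le\frac{49\alpha Ln}{\delta},\qquad q'mk\le4\sigma k\cdot mb\le\frac{196\alpha L^2n}{\delta^2}.\tag{2}$$
If $q=1$, then $q'/q\le1$. Otherwise $q'/q\le mb/(\alpha Ln)\le49/\delta$. By Lemma 3.1(i), the round adds $O(\alpha L^2n/\delta)$ edges in expectation. A trial thus adds $O(\alpha L^3n/\delta)$ edges in expectation.

**Bounding the Runtime.** Steps 1 and 2 take expected time $\tilde O(nT\cdot\mathrm{Time}(\mathcal H))$.

The buckets of an uncrowded point have total size less than $8T\cdot2k+T\cdot2k=18Tk$. We list $D\cap(X\times P)$ by scanning the buckets of the points in $X\cap U$ and testing distances. We list $D\cap(U\times Y)$ by restricting all buckets to $Y$ and scanning the restricted buckets of each $p\in U$. We list $D\cap(U\times Z)$ in the same way. The expected number of entries handled is
$$O\big(nT+(q+q'+\sigma)mkT\big)=\tilde O(\alpha nT/\delta^2),$$
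by (2) and $\sigma k\le L/\delta$.

These lists suffice to run the round. The first determines every $F(z)$. The second determines $V(z)$ for $z\in Y$, since a point $p$ with $(p,z)\in D$ lies in $V(z)$ exactly when fewer than $L$ earlier members of $F(z)$ lie in $A(p)$. The second list also determines all selections, and the third determines the next $U$. Each entry costs $\tilde O(\alpha)$ operations. The expected time of a trial is therefore $\tilde O(nT(\alpha^2\delta^{-2}+\mathrm{Time}(\mathcal H)))$.

By Markov's inequality, a trial is abandoned with probability at most $1/10$. There are $O(L^2)$ trials, so the stated size and time bounds always hold.

**Correctness.** Fix $p$ and a trial with $k\le|N(p)|<2k$. Let $f(p)$ count the pairs consisting of a table and a point outside $A(p)$ that collides with $p$ in that table. Then $\mathbb Ef(p)\le T$, so $f(p)\le4T$ except with probability $1/4$. Every point of $N(p)$ collides with $p$ in some table, except with probability $ne^{-\ln(20n)}=1/20$. Condition on tables for which both properties hold.

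*Case 1: $p$ is crowded.* At least $4T$ of its first $8T$ blocks lie entirely in $A(p)$. One of them is sampled except with probability $e^{-4}<1/20$. Then $p$ reaches its $2k$ points inside $A(p)$.

*Case 2: $p$ is uncrowded.* By Lemma 3.1(iii), a round that starts with $|U|=m$ ends with
$$\mathbb E|U|\le\sigma\alpha Ln(1/q-1)+\sigma mb(1/q'-1)\le m/4+m/4.$$
So $U$ is empty after $L$ rounds except with probability $n2^{-L}$.

In any round, a point with more than $\delta k$ missed demands leaves $U$ with probability at most $(1-\sigma)^{\delta k}\le e^{-L}$. Thus, except with probability $n2^{-L}+L(e^{-L}+n^{-6})\le1/20$, the point $p$ leaves $U$ in one of two ways:

- It is saturated and reaches $2k$ points inside $A(p)$, by Lemma 3.1(ii).
- It is unsaturated and has at most $\delta k$ missed demands. Since $Q(p)=\emptyset$, it then reaches at least $|N(p)|-\delta k$ points inside $A(p)$.

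In all cases $p$ reaches at least $(1-\delta)|N(p)|$ points. The trial fails for $p$ with probability at most $1/10+1/4+1/20+1/20<1/2$. All $L$ trials fail with probability at most $n^{-8}$, and a union bound over $p$ finishes the proof. $\square$

### B.3 Proof of Theorem 3.3

Replace Step 3 of Algorithm 1 by the following.

1. Draw a sample $Y$ at rate $\min\{1,3/k\}$. Each uncrowded $p$ that collides with some $y\in Y\cap B(p,r)$ joins one such $y$ and becomes its *follower*.
2. Each $y\in Y$ scans, once each, the buckets that contain one of its followers. It joins every scanned point of $B(y,R+r)$, and stops once it has found $2k$ distinct such points.

The expected number of edges in a trial is at most $9n+n+2k\,\mathbb E|Y|=O(n)$.

Finding the followers takes expected time $\tilde O(nT)$, by restricting the buckets to $Y$. Each point lies in $T$ buckets, so each $y$ scans at most $2kT$ entries from $B(y,R+r)$. Any other scanned entry is farther than $R$ from a follower $p$ in the same bucket, and so is counted by $f(p)$. Each point follows at most one $y$. The expected number of scanned entries is therefore at most
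$$2kT\,\mathbb E|Y|+\sum_p\mathbb Ef(p)=O(nT).$$
As before, we abandon a trial that exceeds $20$ times the bound on its expected size or time.

Fix $p$ and a trial with $k\le|B(p,r)|<2k$, and condition on the tables as in B.2. The crowded case is unchanged. An uncrowded $p$ follows some $y$ except with probability $e^{-3}<1/20$. Either $y$ finds $2k$ points, or it scans every bucket of $p$ and finds all of $B(p,r)\subseteq B(y,R+r)$. In both cases $p$ reaches at least $|B(p,r)|$ points inside $B(y,R+r)\subseteq B(p,R+2r)$. The trial again fails with probability less than $1/2$, and we conclude as in B.2. $\square$

### B.4 Proof of Theorem 3.4

Let $\alpha$ bound the width. Set $J=\big\lceil\sqrt{\ln n/\ln(1+\alpha L)}\,\big\rceil$ and $\Lambda=n^{6/J}$.

We maintain sets $K(z)\ni z$ of points joined to $z$, and sets $I(p)\subseteq A(p)$ of points joined to $p$. Initially $K(z)=\{z\}$ and $I(p)=\{p\}$. Define
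$$Q(p)=\{x\in A(p):K(x)\cap I(p)\ne\emptyset\}.$$
Then $p$ reaches all of $Q(p)$ inside $A(p)$.

Run $J$ rounds as follows, stopping early if $U$ is empty.

1. Let $U$ consist of the points $p$ that have never been saturated and satisfy $N(p)\not\subseteq Q(p)$. Let $D=\{(p,z):p\in U,\ z\in N(p)\setminus Q(p)\}$ and $t(p)=|N(p)\setminus Q(p)|$.
2. Run Shortcut with $q=\min\{1,2\Lambda\alpha Ln/|D|\}$ and $q'=\min\{1,2\Lambda\,b(U)/|D|\}$.
3. Add $H(p)$ to $I(p)$ for each $p\in U$. Simultaneously for all $z$, replace $K(z)$ by $K(z)\cup\bigcup_{w\in F(z)}K(w)$, and join $z$ to the new members. Recompute the sets $Q(p)$.

**Correctness.** Except with probability $Jn^{-6}$, the conclusion of Lemma 3.1(ii) holds in every round. A point saturated in some round then reaches $t(p)$ points outside that round's $Q(p)$. It also reaches the $|N(p)|-t(p)$ points of $N(p)\cap Q(p)$, so it reaches at least $|N(p)|$ points. A point with $N(p)\subseteq Q(p)$ does too. It remains to show that no demands are left after $J$ rounds.

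The sets $K$, $I$ and $Q$ only grow, so no new demands appear. Suppose that $(p,z)\in D$ is not missed and $p$ is unsaturated. Then some $w\in F(z)$ lies in $H(p)\cup Q(p)$.

- If $w\in H(p)$, then $w$ lies in both the new $K(z)$ and the new $I(p)$.
- If $w\in Q(p)$, then the old $K(w)$ meets $I(p)$, and the new $K(z)$ contains the old $K(w)$.

In both cases $z$ enters $Q(p)$. So only missed demands survive the round. By Lemma 3.1(iii), their expected number is at most $|D|/(2\Lambda)+|D|/(2\Lambda)=|D|/\Lambda$. After $J$ rounds, the expected number of demands is at most $n^2\Lambda^{-J}=n^{-4}$.

**Bounding the Number of Edges.** Since $\sum_{p\in U}t(p)=|D|$, we have
$$b(U)\le n+6q|D|/L\le13\Lambda\alpha n,\qquad q'/q\le\max\{1,\,b(U)/(\alpha Ln)\}\le13\Lambda.$$
Each call to Shortcut therefore adds $O(\Lambda\alpha Ln)$ edges in expectation. Also $|K(z)|\le(1+\alpha L)^J$ throughout, by Lemma 3.1(i). The expected total is
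$$O(J\Lambda\alpha Ln)+n(1+\alpha L)^J=n\cdot2^{O(\sqrt{\log n\log\log n})}.$$
Run the construction $L$ times and keep the sparsest graph. With probability $1-O(n^{-3})$, all runs are correct and one has at most twice the expected size.

**Bounding the Runtime.** In each round, Shortcut takes time $\tilde O(\alpha n^2)$, and updating $K$ and $Q$ takes time $\tilde O(n^2(1+\alpha L)^J)$. The total is $n^{2+o(1)}$.

The last two assertions of the theorem follow from Proposition 2.3 with $r(p)=s_k(p)$. $\square$

### B.5 Proof of Theorem 3.5

Choose a constant $c_1\in(c_*,c)$ with $\rho(c_1)\le\rho(c)+\epsilon/2$. For part (b), also require $c_1>3$ and $\rho(c_1-2)\le\rho(c-2)+\epsilon/2$. Let $r_i=(c/c_1)^i/(cM)$ for $i\ge0$.

There are $O(\log M)$ indices $i$ with $c_1r_i<1$. For each of them, build a graph as follows.

- For (a), apply Theorem 3.2 with $r=r_i$ and $R=c_1r_i$.
- For (b), apply Theorem 3.3 with $r=r_i$ and $R=(c_1-2)r_i$.
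- For (c), apply Theorem 3.4 with $N(p)=B(p,r_i)$ and $A(p)=B(p,c_1r_i)$.

The widths in (a) and (c) are constant by Proposition 2.3. The hash families come from Proposition 2.4, applied with $\epsilon/2$, and have evaluation time $\tilde O(M)$. Output the union of these graphs and one star spanning $P$. The size and time bounds follow.

Given $p$ and $k$, let $i\ge0$ be least with $r_i\ge s_k(p)$. Then $|B(p,r_i)|\ge k$ and $c_1r_i\le\max\{c\,s_k(p),1/M\}$. If $c_1r_i\ge1$, then $\mathcal A_{p,k}=P$ and the spanning star suffices. Otherwise, the graph for scale $i$ lets $p$ reach the required number of points inside $B(p,c_1r_i)\subseteq\mathcal A_{p,k}$. At most $n^2$ scales are used in this way, so the failure probability is $O(1/n)$. $\square$

### B.6 Proof of Theorem 3.6

As in [13, 16], the hard instance is the Hamming cube. Here no particular pair of points has to be connected, so we bound the number of useful paths through each edge.

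**Claim B.1.** *Let $1\le\gamma<2$. Choose $\tau$ such that $1/\tau$ is an integer and $\tau^{-(1-\gamma/2)}\ge64e$. For an integer $j\ge1$, let $m=j/\tau$, $n=2^m$ and $k=\sum_{i\le j}\binom mi$. Suppose that in a graph $(\{0,1\}^m,E)$, every point reaches at least $\beta k$ points inside its Hamming ball of radius $\gamma j$. Then $2|E|+n\ge\beta n^{1+\tau}/2$.*

*Proof.* Call an ordered pair of equal or adjacent vertices an *arc*. There are $2|E|+n$ arcs. By assumption, there are at least $\beta kn$ triples $(p,w,x)$ such that $(w,p)$ and $(w,x)$ are arcs and both $w$ and $x$ are within Hamming distance $\gamma j$ of $p$.

For such a triple, let $u$ be whichever of $p,x$ is farther from $w$, breaking ties arbitrarily, and let $v$ be the other. Charge the triple to the arc $(w,u)$. Let $S$ and $S'$ be the sets of coordinates where $u$ and $v$, respectively, differ from $w$. Then
$$|S'|\le|S|\le2\gamma j\le4j\qquad\text{and}\qquad|S\triangle S'|\le\gamma j.$$
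It follows that $|S'\setminus S|\le\gamma j/2$.

Given $(w,u)$, the point $v$ is determined by $S'\cap S$ and $S'\setminus S$. So the number of choices for $v$ is at most
$$2^{4j}\sum_{i\le\gamma j/2}\binom mi\le16^j\Big(\frac{2e}{\gamma\tau}\Big)^{\gamma j/2}\le(32e)^j\,\tau^{-\gamma j/2}\le2^{-j}\tau^{-j}\le2^{-j}k.$$
The last step uses $k\ge\binom mj\ge\tau^{-j}$. Each choice corresponds to at most two triples. Hence $\beta kn\le2(2|E|+n)\,2^{-j}k$. Since $2^j=n^\tau$, the claim follows. $\square$

We now embed the cube so that the distance between two points is an increasing function $g$ of their Hamming distance $h$. Then $s_k(p)=g(j)$ for every $p$. It suffices to show that $g(h)\le c\,g(j)$ implies $h\le\gamma j$, for some $\gamma\in[1,2)$ that depends only on $c$.

**Jaccard metric, $c<2$.** Choose a positive integer $K$ with $\gamma=c(K+2)/(K+1)<2$. Map $x$ to the set $\{(i,x_i):i\in[m]\}$ together with $Km$ elements common to all points. Then $g(h)=2h/((K+1)m+h)$, so
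$$\frac{2h}{(K+2)m}\le g(h)\le\frac{2h}{(K+1)m}.$$
This gives the implication.

**Angular metric, $c<\sqrt2$.** Use the vectors $\{\pm1\}^m$, for which $\sin(\pi g(h)/2)=\sqrt{h/m}$. If $g(h)\le c\,g(j)$, then concavity of the sine on $[0,\pi/2]$ gives
$$\sqrt{j/m}\ge\sin\frac{\pi g(h)}{2c}\ge\frac1c\sqrt{h/m}.$$
So the implication holds with $\gamma=c^2$.

In both cases, Claim B.1 with $\beta=1-\delta$ gives the stated bound. Finally, $g(j)$ is a positive constant that depends only on $c$. For $M\ge M_0=1/g(j)$ we have $\mathcal A_{p,k}=B(p,c\,s_k(p))$, so the bound also applies to universal graphs. $\square$

### B.7 Proof of Proposition 3.7

**Upper bound.** Repeat the following $\lceil3n^\rho\ln n\rceil$ times. Sort $P$ lexicographically by $M$ fresh hash values. Join the median to all other points, and recurse on the two sides. One repetition adds $O(n\log n)$ edges. It connects any two points by a path of at most two edges that stays between them in the order.

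By union bounds, the following hold for all $p$ with probability $1-\tilde O(1/n)$:

- each $x\in N_k(p)$ shares its first $\ell(p)$ hash values with $p$ in some repetition;
- no point outside $\mathcal A_p$ does so in any repetition.

The points that share this prefix with $p$ form an interval of the order. So $p$ reaches each $x\in N_k(p)$ inside $\mathcal A_p$.

**Lower bound.** Take a large odd prime $s$. Let $n=2s^2$, $\Delta=\lfloor n^\rho\rfloor\le s$ and $k=\Delta+1$. Let $P$ consist of two copies of $\mathbb F_s^2$. For each of $\Delta$ values $t\in\mathbb F_s$, match $v$ in the first copy to $v+(t,t^2)$ in the second. The union of these matchings is a $\Delta$-regular bipartite graph. It has no $4$-cycle, because a nonzero difference $(t,t^2)-(t',t'^2)$ determines $t$ and $t'$.

Put adjacent points at distance $1$ and all other distinct points at distance $2$. Let $\mathcal A_p=N_k(p)$ be the closed neighborhood of $p$. Let $\mathcal H$ choose one of the matchings uniformly at random and use its edges as buckets. Then $\{\mathcal A_p\}$ is a $(k,\rho,1)$-ANN family.

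A graph with the required guarantee has at least $(1-\delta)k-1$ edges inside each $\mathcal A_p$. Each pair of points lies in at most two of these sets. The graph therefore has at least $n((1-\delta)k-1)/2=\Omega(n^{1+\rho})$ edges. $\square$
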